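\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}\def\bK{\mathbf{K}}\def\bL{\mathbf{L}}\def\bM{\mathbf{M}}
\def\bN{\mathbf{N}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}
\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bc{\mathbf{c}}\def\one{\mathbf{1}}\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Uniformly Robust Solver for the Jacobian Systems of a Mixed Finite Element Method for the Cahn-Hilliard Equation}
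\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We construct a block diagonal preconditioner for the Jacobian systems of the piecewise linear mixed finite element convex splitting scheme for the Cahn-Hilliard equation. On quasi-uniform meshes, the moduli of the preconditioned eigenvalues lie between two positive constants that are independent of the mesh size, the time step size $\tau\in(0,1]$, the interfacial width $\eps\in(0,1]$ and the Newton iterate. Both blocks are scalar reaction-diffusion matrices, and the reaction coefficient of the first is built from the landscape function of the second. On uniformly refined meshes, a multilevel version solves a Jacobian system with $n$ unknowns to relative accuracy $\delta$, in the norm of the preconditioner, with $O(n\log(2/\delta))$ arithmetic operations including the setup.
\end{abstract}

\section{Introduction}\label{sec:Intro}
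Let $\Omega$ be a bounded connected Lipschitz polygon or polyhedron in $\mathbb{R}^d$ ($d=2,3$). The free energy of a binary mixture with phase variable $\phi$ and interfacial width $\eps>0$ is modeled \cite{CH} by
\[
 E(\phi)=\int_\Omega\Big(\frac{1}{4\eps}(\phi^2-1)^2+\frac{\eps}{2}|\nabla\phi|^2\Big)dx .
\]
Its mass conserving gradient flow is the Cahn-Hilliard equation
\begin{equation}\label{eq:CH}
 \partial_t\phi=\eps\Delta\mu,\qquad \mu=\eps^{-1}(\phi^3-\phi)-\eps\Delta\phi\qquad\text{in }\Omega,
\end{equation}
with homogeneous Neumann conditions for $\phi$ and $\mu$. We discretize \eqref{eq:CH} by convex splitting \cite{Eyre} with time step size $\tau$ and by piecewise linear elements with mesh size $h$. Each Newton step then requires the solution of a symmetric indefinite system. The system contains a matrix $\bJ$, which is the mass matrix $\bM$ weighted by $3\phi^2$, where $\phi$ is the current iterate. This weight degenerates at the interfaces.

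Brenner, Diegel and Sung \cite[Theorem~3.2]{BDS} analyzed the model system in which $\bJ$ is replaced by $3\bM$. For $\tau,\eps\le1$ they showed that, with their block diagonal preconditioner, the eigenvalues satisfy
\begin{equation}\label{eq:BDS}
 C_2\max(\tau^{\frac12},\eps)\le|\lambda|\le C_1 .
\end{equation}
The same estimate was obtained for a second order scheme in \cite{BDS2}, where it is also noted to be sharp. It deteriorates when $\tau$ and $\eps$ are both small, and it does not cover the Jacobian itself.

Parameter independent bounds are known when $\bJ$ is omitted \cite{BDN}, and a constant multiple of $\bM$ can be treated by the theory in \cite{Zulehner}. For a variable weight, Farrell and Pearson \cite[Lemma~3.2]{FP} analyzed a factored Schur complement approximation. In our notation their upper eigenvalue bound is $1+\frac12\tau^{\frac12}\eps^{-1}\lambda_{\max}(\bM^{-1}\bJ)$, which is uniform if $\tau=O(\eps^2)$ and the iterates are bounded. The preconditioners in \cite{BKS,BCGS} retain the nonlinear term, and their robustness is demonstrated by experiments. Truncated systems for the obstacle potential are studied in \cite{Kumar}. We have not found in this literature a bound for the Jacobian that is uniform in $h$, $\tau$, $\eps$ and $\phi$ for a preconditioner built from scalar second order problems.

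Our goal is to prove such a bound. For quasi-uniform meshes and $0<\tau,\eps\le1$, we construct a new preconditioner for which \eqref{eq:BDS} is replaced by
\[
 C_2\le|\lambda|\le C_1
\]
for the exact Jacobian at an arbitrary iterate (Theorem~\ref{thm:Main}). We assume no relation among $h$, $\tau$ and $\eps$, and no bound on $\phi$. With mass lumping, on any mesh whose stiffness matrix has nonpositive off-diagonal entries, one can take $C_2=\frac12$ and $C_1=\frac{1+\sqrt5}{2}$ (Theorem~\ref{thm:Lumped}). On uniformly refined meshes, a spectrally equivalent preconditioner can be set up and applied at a cost proportional to the number of unknowns, with the same uniformity (Theorem~\ref{thm:Optimal}).

The main tool is the landscape function of Filoche and Mayboroda \cite{FM}, that is, the solution of $Lu=1$ for a Schr\"odinger operator $L$. It is known that $L^{-1}$ is dominated by multiplication by $u$ (cf. \cite{ADFJM}). We show that the defect in this inequality is dominated by the diffusion term that is already present in the Schur complement.

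Section~\ref{sec:MFEM} recalls the finite element method. The preconditioner is constructed and analyzed in Section~\ref{sec:Solver}, and its multilevel realization is given in Section~\ref{sec:ML}. Two examples in Section~\ref{sec:Examples} show that simpler constructions fail, and Section~\ref{sec:Conclusions} contains concluding remarks.

\section{A Mixed Finite Element Method}\label{sec:MFEM}
Let $\cT_h$ be a family of shape regular simplicial triangulations of $\Omega$ whose elements have diameters comparable to $h$ (cf. \cite{BS}). Let $S_h$ be the space of continuous piecewise linear functions on $\cT_h$, $n_h=\dim S_h$, and $I_h$ the nodal interpolation operator. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, and $a(v,w)=(\nabla v,\nabla w)$.

Given $\phi_h^{m-1}\in S_h$, the scheme studied in \cite{DFW,BDS} determines $\phi_h^m,\mu_h^m\in S_h$ from
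\begin{subequations}\label{eq:Scheme}
\begin{alignat}{2}
 \tau\eps\,a(\mu_h^m,\nu)+(\phi_h^m-\phi_h^{m-1},\nu)&=0&\qquad&\forall\,\nu\in S_h,\\
 (\mu_h^m,\psi)-\eps^{-1}\big((\phi_h^m)^3-\phi_h^{m-1},\psi\big)-\eps\,a(\phi_h^m,\psi)&=0&&\forall\,\psi\in S_h.
\end{alignat}
\end{subequations}
Unless stated otherwise, $0<\tau,\eps\le1$.

We identify $v\in S_h$ with its vector of nodal values $v_p$ and denote the vector of ones by $\one$. Let $\varphi_p$ be the hat function of the node $p$. For $\phi\in S_h$ we define
\[
 \bK_{pq}=a(\varphi_p,\varphi_q),\qquad \bM_{pq}=(\varphi_p,\varphi_q),\qquad
 \bJ_{pq}=(3\phi^2\varphi_p,\varphi_q),\qquad c_p=(\varphi_p,1),
\]
together with $\bc=(c_p)$ and the lumped matrices $\bD=\diag(c_p)$ and $\hat\bJ=\diag\big((3\phi^2,\varphi_p)\big)$.

Inequalities between symmetric matrices refer to quadratic forms unless they are said to be entrywise. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\Omega$ and the constants of the mesh family, and $X\approx Y$ if $X\lesssim Y\lesssim X$. In particular, hidden constants never depend on $h$, $\tau$, $\eps$ or $\phi$.

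\begin{lem}\label{lem:Lumping}
We have $\bM\le\bD\le(d+2)\bM$, $\ h^2\bK\approx\bD-\bM$ and $\hat\bJ\lesssim\bJ\le\hat\bJ$.
\end{lem}
\begin{proof}
An element $T$ contributes $|T|(\bI+\one\one^t)/((d+1)(d+2))$ to $\bM$ and $|T|\bI/(d+1)$ to $\bD$, which gives the first assertion. Its contribution to $v^t(\bD-\bM)v$ is
\[
 \frac{|T|}{(d+1)(d+2)}\sum_{\text{edges $pq$ of $T$}}(v_p-v_q)^2\approx h^2\|\nabla v\|_T^2,
\]
which gives the second.

Next, $v^t\hat\bJ v=(3\phi^2,I_h(v^2))$ and $v^2\le I_h(v^2)$ by convexity, so $\bJ\le\hat\bJ$. On the reference simplex, consider the compact set of pairs of affine functions with $\int\phi^2=1$ and $\max|v|=1$. On this set $\int\phi^2v^2$ has a positive minimum, while $\int\phi^2I_h(v^2)\le1$. Homogeneity and affine invariance yield $\hat\bJ\lesssim\bJ$.
\end{proof}

\begin{rem}\label{rem:Khat}
We will use a symmetric matrix $\hat\bK\approx\bK$ with nonpositive off-diagonal entries and $\hat\bK\one=0$. If $\bK$ has this sign pattern, as it does on nonobtuse meshes, we take $\hat\bK=\bK$. Otherwise we take $\hat\bK=h^{-2}(\bD-\bM)$.
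\end{rem}

\section{A Uniformly Robust Solver}\label{sec:Solver}
At an iterate whose phase component is $\phi\in S_h$, the Newton correction for \eqref{eq:Scheme} satisfies
\begin{alignat*}{2}
 \tau\eps\,a(\delta\mu,\nu)+(\delta\phi,\nu)&=F(\nu)&\qquad&\forall\,\nu\in S_h,\\
 (\delta\mu,\psi)-\eps^{-1}(3\phi^2\delta\phi,\psi)-\eps\,a(\delta\phi,\psi)&=G(\psi)&&\forall\,\psi\in S_h,
\end{alignat*}
where $F$ and $G$ are the residuals. As in \cite{BDS}, we scale $\delta\mu$ and $\nu$ by $\tau^{-\frac14}\eps^{-\frac12}$, and $\delta\phi$ and $\psi$ by the reciprocal factor. The system matrix is then the case $\theta=0$ of
\begin{equation}\label{eq:B}
 \bB=\bB(\phi)=\begin{bmatrix}\tau^{\frac12}\bK_\theta&\bM\\ \bM&-\tau^{\frac12}(\bJ+\eps^2\bK_\theta)\end{bmatrix},
 \qquad \bK_\theta=\bK+\theta\,\bc\bc^t,\quad\theta\in\{0,1\}.
\end{equation}
The case $\theta=1$ is the system matrix of \cite{BDS}, where the rank one terms replace zero mean constraints. The model matrix in \eqref{eq:BDS} corresponds to $\theta=1$ and $\phi\equiv1$. We treat both values of $\theta$ together. By the Poincar\'e inequality,
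\begin{equation}\label{eq:Ktheta}
 \bK_\theta\approx\bK+\theta\bD .
\end{equation}

We introduce a length $\ell$ and a scaling factor $\sigma$ by
\begin{equation}\label{eq:ell}
 \ell^2=\eps\tau^{\frac12}+h^2,\qquad\sigma=\tau^{-\frac12}\ell^2,
\end{equation}
so that $h\le\ell\lesssim1$. Multiplication on both sides by $\diag(\sigma^{\frac12}\bI,\sigma^{-\frac12}\bI)$ transforms $\bB$ into
\begin{equation}\label{eq:Scaled}
 \bB_\sigma=\begin{bmatrix}\bA&\bM\\ \bM&-\bC\end{bmatrix},\qquad
 \bA=\ell^2\bK_\theta,\qquad \bC=\tau\ell^{-2}(\bJ+\eps^2\bK_\theta).
\end{equation}

Three elementary facts will be used below. First, if $\bX$ is symmetric positive definite (SPD), $\bY$ is symmetric and $r\in\mathbb{R}$, then expanding $(\bY-r\bX)\bX^{-1}(\bY-r\bX)\ge0$ gives
\begin{equation}\label{eq:Young}
 \bY\bX^{-1}\bY\ge2r\bY-r^2\bX .
\end{equation}

Second, let $\bQ$ and $\tilde\bQ$ be SPD with $\alpha_1\bQ\le\tilde\bQ\le\alpha_2\bQ$. The singular values of $\bQ^{\frac12}\tilde\bQ^{-\frac12}$ lie in $[\alpha_2^{-1/2},\alpha_1^{-1/2}]$. Hence, for any symmetric $\bY$, the eigenvalues satisfy
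\begin{equation}\label{eq:Transfer}
 b_1\le|\lambda(\bQ^{-1}\bY)|\le b_2\quad\Longrightarrow\quad
 b_1/\alpha_2\le|\lambda(\tilde\bQ^{-1}\bY)|\le b_2/\alpha_1 .
\end{equation}

Third, let $\bA,\bC\ge0$, let $\bM,\bQ_1,\bQ_2$ be SPD, and let $(x,y)\ne0$ satisfy
\[
 \bA x+\bM y=\lambda\bQ_1x,\qquad \bM x-\bC y=\lambda\bQ_2y .
\]
If $\lambda=0$, then $x^t\bA x+y^t\bC y=0$, so that $\bA x=\bC y=0$ and $x=y=0$. Thus $\lambda\neq0$, and elimination of one unknown gives
\begin{alignat}{2}
 x^t\big[\bA+\bM(\bC+\lambda\bQ_2)^{-1}\bM\big]x&=\lambda\,x^t\bQ_1x,\quad x\ne0,&\qquad&\text{if }\lambda>0,\label{eq:Pos}\\
 y^t\big[\bC+\bM(\bA+\xi\bQ_1)^{-1}\bM\big]y&=\xi\,y^t\bQ_2y,\quad y\ne0,&&\text{if }\lambda=-\xi<0.\label{eq:Neg}
\end{alignat}

We begin with an ideal preconditioner of the kind characterized in \cite{Zulehner}.

\begin{lem}\label{lem:Ideal}
Let $\bN=\bC+\bM$ and $\bS=\bA+\bM\bN^{-1}\bM$. Then $\bA\lesssim\bN$, and $|\lambda|\approx1$ for every eigenvalue $\lambda$ of $\diag(\bS,\bN)^{-1}\bB_\sigma$.
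\end{lem}
\begin{proof}
Since $\ell^4\le2\tau\eps^2+2h^4$ and $h\le\ell$, we have $\bA\le2\bC+2h^2\bK_\theta$. Lemma~\ref{lem:Lumping} and \eqref{eq:Ktheta} give $h^2\bK_\theta\lesssim\bM$. Hence $\bA\le\beta\bN$ with $1\le\beta\lesssim1$.

It follows that $\bM\bN^{-1}\bM\le\bS\le\bA+\bM\le(1+\beta)\bN$. By \eqref{eq:Young} with $r=1$ we also have $\bM\bN^{-1}\bM\ge\bM-\bC$. Therefore
\begin{equation}\label{eq:TwoSchur}
 \bM\bS^{-1}\bM\le\bN\qquad\text{and}\qquad
 \bC+\bM\bS^{-1}\bM\ge\bC+\frac{\bM-\bC}{1+\beta}\ge\frac{\bN}{1+\beta}.
\end{equation}

If $\lambda>0$, then \eqref{eq:Pos} and $\lambda\bN\le\bC+\lambda\bN\le(1+\lambda)\bN$ imply $(1+\lambda)^{-1}\le\lambda\le\max(1,\lambda^{-1})$. Thus $\frac12\le\lambda\le1$.

If $\lambda=-\xi<0$, then \eqref{eq:Neg}, \eqref{eq:TwoSchur} and $\xi\bS\le\bA+\xi\bS\le(1+\xi)\bS$ imply
\[
 \frac1{(1+\xi)(1+\beta)}\le\xi\le1+\frac1\xi .
\]
Thus $1/(3+3\beta)\le\xi\le2$.
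\end{proof}

The matrix $\bS$ is dense, and the issue is to replace it by a sparse matrix without any assumption on $\phi$. Let
\begin{equation}\label{eq:L}
 \bW=\tau\ell^{-2}\hat\bJ,\qquad \bL=\ell^2\hat\bK+\bD+\bW .
\end{equation}
We define the discrete landscape function $u\in S_h$ and the associated weighted mass matrix by
\begin{equation}\label{eq:u}
 \bL u=\bc,\qquad \bU=\diag(c_pu_p).
\end{equation}

\begin{lem}\label{lem:Landscape}
For any $\ell>0$ and any diagonal matrix $\bW\ge0$, we have $0<u_p\le1$ at every node and
\begin{equation}\label{eq:Landscape}
 0\le\bU-\bD\bL^{-1}\bD\le\ell^2\hat\bK .
\end{equation}
\end{lem}
\begin{proof}
Let $\bL_0=\ell^2\hat\bK+\bD$. Both $\bL$ and $\bL_0$ are SPD with nonpositive off-diagonal entries, so their inverses are entrywise nonnegative (cf. \cite{Varga}). The same is then true of $\bL_0^{-1}-\bL^{-1}=\bL_0^{-1}\bW\bL^{-1}$. Hence the symmetric matrices $\bG=\bD\bL^{-1}\bD$ and $\bG^0=\bD\bL_0^{-1}\bD$ satisfy
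\[
 0\le\bG_{pq}\le\bG^0_{pq}\qquad\text{for all }p,q .
\]
The row sums of $\bG$ are $c_pu_p$. Those of $\bG^0$ are $c_p$, because $\bL_0\one=\bD\one$. Since $\bG_{pp}>0$, this proves $0<u_p\le1$. It also shows that, for any $x$,
\[
 0\le x^t(\bU-\bG)x=\frac12\sum_{p,q}\bG_{pq}(x_p-x_q)^2
 \le\frac12\sum_{p,q}\bG^0_{pq}(x_p-x_q)^2=x^t(\bD-\bG^0)x .
\]
Finally, $\bG^0\ge2\bD-\bL_0=\bD-\ell^2\hat\bK$ by \eqref{eq:Young}.
\end{proof}

\begin{rem}
The first inequality in \eqref{eq:Landscape} is a discrete form of the effective potential inequality in {\rm\cite{ADFJM}}. Approximations of inverses that preserve row sums are also classical in block factorization methods {\rm\cite{CGM}}. What makes $\bU$ useful here is the second inequality, whose right-hand side does not involve $\bW$.
\end{rem}

\begin{thm}\label{thm:Main}
Let $\cT_h$ be quasi-uniform, $0<\tau,\eps\le1$, $\theta\in\{0,1\}$ and $\phi\in S_h$. Let $\bB$ be defined by \eqref{eq:B} and let
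\begin{equation}\label{eq:P}
 \bP=\begin{bmatrix}\sigma^{-1}\big[\ell^2(\bK+\theta\bD)+\bU\big]&\mathbf 0\\ \mathbf 0&\sigma\bL\end{bmatrix},
\end{equation}
with $\ell$, $\sigma$, $\bL$ and $\bU$ given by \eqref{eq:ell}, \eqref{eq:L} and \eqref{eq:u}. Then every eigenvalue $\lambda$ of $\bP^{-1}\bB$ satisfies
\[
 C_2\le|\lambda|\le C_1,
\]
where the positive constants $C_1$ and $C_2$ do not depend on $h$, $\tau$, $\eps$ or $\phi$.
\end{thm}
\begin{proof}
The scaling that transforms $\bB$ into $\bB_\sigma$ removes the factors $\sigma^{\pm1}$ from $\bP$. By Lemma~\ref{lem:Ideal}, \eqref{eq:Ktheta} and \eqref{eq:Transfer}, it suffices to prove $\bL\approx\bN$ and $\bA+\bU\approx\bS$.

Since $\tau\eps^2\le\ell^4$ and $\ell\lesssim1$, we have $\bN\le\bW+\ell^2\bK_\theta+\bD\lesssim\bL$. Conversely, $\bW\lesssim\bC$ and $\bD\lesssim\bM$ by Lemma~\ref{lem:Lumping}, and $\ell^2\hat\bK\lesssim\bA\lesssim\bN$ by Lemma~\ref{lem:Ideal}. Thus $\bL\approx\bN$, and consequently $\bS\approx\bA+\bM\bL^{-1}\bM$.

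Next we replace $\bM$ by $\bD$. From $\bL\ge\bD$, $0\le\bD-\bM\le\bD$ and $h\le\ell$ we obtain
\[
 (\bD-\bM)\bL^{-1}(\bD-\bM)\le(\bD-\bM)\bD^{-1}(\bD-\bM)\le\bD-\bM\lesssim h^2\bK\le\bA .
\]
The triangle inequality for the norm defined by $\bL^{-1}$, applied to $\bM x$ and $\bD x$, now gives
\begin{equation}\label{eq:SD}
 \bS\approx\bA+\bD\bL^{-1}\bD .
\end{equation}
Since $\ell^2\hat\bK\lesssim\bA$, Lemma~\ref{lem:Landscape} shows that the right-hand side is equivalent to $\bA+\bU$.
\end{proof}

With mass lumping the constants can be made explicit, and quasi-uniformity is not needed.

\begin{thm}\label{thm:Lumped}
Let $\cT_h$ be any triangulation for which $\bK_{pq}\le0$ whenever $p\ne q$. Let $\tau,\eps>0$, let $\hat\bJ$ be any nonnegative diagonal matrix, and let
\[
 \hat\bB=\begin{bmatrix}\tau^{\frac12}\bK&\bD\\ \bD&-\tau^{\frac12}(\hat\bJ+\eps^2\bK)\end{bmatrix}.
\]
Define $\bP$ by \eqref{eq:P} with $\theta=0$, $\hat\bK=\bK$, $\ell^2=\eps\tau^{\frac12}$ and $\sigma=\eps$. Then the eigenvalues of $\bP^{-1}\hat\bB$ belong to
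\[
 \Big[-\frac{1+\sqrt5}2,\,-\frac1{\sqrt2}\Big]\cup\Big[\frac12,\,1\Big].
\]
\end{thm}
\begin{proof}
After scaling, \eqref{eq:Pos} and \eqref{eq:Neg} hold with $\bD$ in place of $\bM$ and with
\[
 \bA=\ell^2\bK,\qquad\bC=\bA+\bW,\qquad\bQ_1=\bA+\bU,\qquad\bQ_2=\bL=\bC+\bD .
\]
Let $\bG=\bD\bL^{-1}\bD$. Lemma~\ref{lem:Landscape}, whose proof does not use quasi-uniformity, gives $\bG\le\bU\le\bG+\bA$ and $\bU\le\bD$.

Suppose $\lambda>0$. The matrix in brackets in \eqref{eq:Pos} lies between $\bA+(1+\lambda)^{-1}\bG$ and $\bA+\lambda^{-1}\bG$. If $\lambda>1$, the upper bound is at most $\bQ_1$, which contradicts \eqref{eq:Pos}. If $\lambda<\frac12$, the lower bound exceeds $\lambda(2\bA+\bG)\ge\lambda\bQ_1$ by a positive definite matrix, which is again a contradiction.

Suppose $\lambda=-\xi<0$. From $\bG\le\bU$ we get $\bD\bU^{-1}\bD\le\bL$. Since $\bA+\xi\bQ_1\ge\xi\bU$, \eqref{eq:Neg} gives $\xi\le1+\xi^{-1}$, that is, $\xi\le(1+\sqrt5)/2$. If $\xi<1/\sqrt2$, we apply \eqref{eq:Young} with $r=\sqrt{(1-\xi)/(1+\xi)}$ and find
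\begin{align*}
 \bC+\bD(\bA+\xi\bQ_1)^{-1}\bD-\xi\bL
 &\ge(1-\xi)\bA-\xi\bD+2r\bD-r^2\big[(1+\xi)\bA+\xi\bD\big]\\
 &=\frac{2\big(\sqrt{1-\xi^2}-\xi\big)}{1+\xi}\,\bD .
\end{align*}
The last matrix is positive definite, which contradicts \eqref{eq:Neg}.
\end{proof}

\begin{rem}\label{rem:Potentials}
The only property of $\bJ$ used in Theorem~$\ref{thm:Main}$ and in Section~$\ref{sec:ML}$ is its equivalence to a nonnegative diagonal matrix $\hat\bJ$. These results therefore hold for any convex implicit part of the potential, provided that this term is evaluated by nodal quadrature, since then $\bJ=\hat\bJ$. This includes the logarithmic potential, uniformly for iterates with values in $(-1,1)$. It also includes the semismooth Newton matrices for the Moreau-Yosida regularization of the obstacle potential, uniformly in the penalty parameter and the active set.
\end{rem}

\section{A Multilevel Realization}\label{sec:ML}
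In this section $\cT_0,\cT_1,\ldots$ are nested and uniformly shape regular triangulations. Each refinement divides every element into $2^d$ elements, and the elements of $\cT_k$ have diameters comparable to $h_k=2^{-k}h_0$. The mesh $\cT_h$ is one of the $\cT_k$, with $h=h_k$. Hidden constants may depend on $\cT_0$, and costs are counted in exact arithmetic operations.

The reaction coefficients in \eqref{eq:P} can have any size and need not be resolved by the coarse meshes. We therefore need a scalar solver that is uniform over all such coefficients. Related results concern multigrid for discontinuous coefficients \cite{KXZ}, nearly linear time solvers for diagonally dominant matrices \cite{ST}, and linear time solvers for planar Laplacians \cite{KM}. For completeness we give a direct construction. It combines a partition of unity coarse space \cite{BM}, the auxiliary space method \cite{Xu} and polynomial stabilization \cite{AV}.

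Let $G$ be either $\Omega$, in which case we set $j=0$, or the patch of elements of $\cT_j$ around one vertex. For $k\ge j$, let $S_k(G)$ be the piecewise linear space on $\cT_k|_G$ without boundary conditions, $\bK^{(k)}$ its stiffness matrix, and $I_k$ its interpolation operator. For a diagonal matrix $\bV$ we write $|v|_{\bV,\omega}^2=\sum_{p\in\bar\omega}\bV_{pp}v_p^2$.

On every vertex patch $\omega$ of $\cT_i|_G$ ($i\ge j$) we have the Poincar\'e inequality
\begin{equation}\label{eq:Poincare}
 \|v-v_\omega\|_\omega\lesssim h_i\|\nabla v\|_\omega\qquad\forall\,v\in H^1(\omega),
\end{equation}
where $v_\omega$ is the mean of $v$. Indeed, $\omega$ consists of boundedly many shape regular elements. They are linked through $(d-1)$-dimensional faces, because small balls centered at a point $x\in\bar G$ meet $G$ in a connected set. For $G=\Omega$ this follows from the Lipschitz property. For the patch of a vertex $z$ it follows from the case of $\Omega$, since the elements of $\cT_j$ that contain both $x$ and $z$ are exactly those that contain $(x+z)/2$, and the same is true of faces.

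We also need a product estimate. If $\chi$ is a hat function of $\cT_i$, $T\in\cT_k$, $i\le k$, and $v$ is affine on $T$, then
\begin{equation}\label{eq:Product}
 \|\nabla I_k(\chi v)\|_T^2+h_i^{-2}\|I_k(\chi v)\|_T^2\lesssim\|\nabla v\|_T^2+h_i^{-2}\|v\|_T^2 .
\end{equation}
This follows by scaling from $\chi_pv_p-\chi_qv_q=\chi_p(v_p-v_q)+(\chi_p-\chi_q)v_q$, $\ 0\le\chi\le1$ and $|\chi_p-\chi_q|\lesssim h_k/h_i$.

Let $\bF=\bK^{(k)}+\bV$, where $\bV$ is any positive diagonal matrix. Let $j\le i<k$, $H=h_i$ and $\Lambda=H/h_k$. For each node $z$ of $\cT_i|_G$, with hat function $\chi_z$ and patch $\omega_z\subset G$, let $\rho_z\in S_k(\omega_z)$ minimize
\[
 \mathcal E_z(\rho)=\|\nabla\rho\|_{\omega_z}^2+|\rho|_{\bV,\omega_z}^2+H^{-2}\|1-\rho\|_{\omega_z}^2,
\]
and let $\gamma_z=\mathcal E_z(\rho_z)>0$. The coarse matrix, the prolongation and the smoother are
\[
 \bF_c=\bK^{(i)}+\diag(\gamma_z),\qquad \Pi y=\sum_zy_zI_k(\chi_z\rho_z),\qquad \bE=h_k^{d-2}\bI+\bV .
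\]
Here and below, products with $\chi_z$ are extended by zero outside $\omega_z$. Observe that $\bF_c$ has the same form as $\bF$.

\begin{lem}\label{lem:TwoLevel}
With constants independent of $G$, $\bV$, $i$ and $k$, we have
\[
 \Lambda^{-2}\bF^{-1}\lesssim\bE^{-1}+\Pi\bF_c^{-1}\Pi^t\lesssim\bF^{-1}.
\]
\end{lem}
\begin{proof}
For $y\in S_i(G)$ we have $y-\Pi y=\sum_zy_zI_k(\chi_z(1-\rho_z))$, and at most $d+1$ of the $\chi_z$ are nonzero on any element. Hence \eqref{eq:Product} implies
\begin{equation}\label{eq:Pi}
 \|\nabla(y-\Pi y)\|_G^2+H^{-2}\|y-\Pi y\|_G^2+|\Pi y|_{\bV,G}^2\lesssim\sum_z\gamma_zy_z^2 .
\end{equation}
Thus $\Pi^t\bF\Pi\lesssim\bF_c$, which is equivalent to $\Pi\bF_c^{-1}\Pi^t\lesssim\bF^{-1}$. The inverse estimate gives $\bF\lesssim\bE$, and the upper bound follows.

Given $v\in S_k(G)$, define $y\in S_i(G)$ by $y_z=v_{\omega_z}$. If $y_z\ne0$, then by minimality and \eqref{eq:Poincare},
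\[
 \gamma_zy_z^2\le y_z^2\,\mathcal E_z(v/y_z)\lesssim\|\nabla v\|_{\omega_z}^2+|v|_{\bV,\omega_z}^2 .
\]
The closed patches have bounded overlap, so $\sum_z\gamma_zy_z^2\lesssim v^t\bF v$. From $v-y=\sum_z\chi_z(v-y_z)$ and \eqref{eq:Poincare} we also obtain
\[
 \|\nabla(v-y)\|_G^2+H^{-2}\|v-y\|_G^2\lesssim\|\nabla v\|_G^2 .
\]
Let $r=v-\Pi y$. These estimates and \eqref{eq:Pi} give
\[
 y^t\bF_cy\lesssim v^t\bF v,\qquad
 r^t\bE r\lesssim\Lambda^2H^{-2}\|r\|_G^2+|r|_{\bV,G}^2\lesssim\Lambda^2v^t\bF v .
\]
For $f=\bF v$, the Cauchy-Schwarz inequality now yields
\[
 f^t\bF^{-1}f=f^tr+f^t\Pi y\lesssim\Lambda\big(f^t[\bE^{-1}+\Pi\bF_c^{-1}\Pi^t]f\big)^{\frac12}\big(f^t\bF^{-1}f\big)^{\frac12},
\]
which is the lower bound.
\end{proof}

\begin{lem}\label{lem:Scalar}
For every positive diagonal $\bV$ there is a symmetric matrix $\bR$ with $\frac12\bF^{-1}\le\bR\le\frac32\bF^{-1}$ whose action can be set up and evaluated in $O(\dim S_k(G))$ operations, uniformly in $G$, $\bV$ and $k$.
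\end{lem}
\begin{proof}
Let $\Lambda=2^q$, where the positive integer $q$ will be fixed below. If $k-j<q$, the dimension is bounded in terms of $q$, and we take $\bR=\bF^{-1}$.

Otherwise let $i=k-q$, let $\bR_c$ be the matrix constructed recursively for $\bF_c$, and let $\bZ=\bE^{-1}+\Pi\bR_c\Pi^t$. By Lemma~\ref{lem:TwoLevel}, the eigenvalues of $\bZ\bF$ lie in $[\alpha_1\Lambda^{-2},\alpha_2]$, where $0<\alpha_1<\alpha_2$ depend only on the mesh family. A shifted and normalized Chebyshev polynomial $\wp$ of degree $\nu\le C_*\Lambda$, with $C_*$ depending only on $\alpha_2/\alpha_1$, satisfies $\wp(0)=1$ and $|\wp|\le\frac12$ on this interval. Write $1-\wp(s)=s\,\wp_1(s)$ and define
\[
 \bR=\wp_1(\bZ\bF)\bZ .
\]
Then $\bR$ is symmetric, and the eigenvalues of $\bR\bF=\bI-\wp(\bZ\bF)$ lie in $[\frac12,\frac32]$.

Since $d\ge2$, we can fix $q$ so that $C_*\Lambda\le\Lambda^d/2$. Let $e_k=\Lambda^de_{k-q}$ be the number of elements of $\cT_k|_G$. Each $\rho_z$ solves a linear system of bounded size, so the setup costs $O(e_k+e_{k-q}+\cdots)=O(e_k)$. One application of $\bR$ uses $\nu$ applications of $\bR_c$ and $O(e_k)$ further operations. Its cost $w_k$ therefore satisfies $w_k/e_k\le\frac12w_{k-q}/e_{k-q}+O(1)$, and hence $w_k=O(e_k)$.
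\end{proof}

It remains to avoid the exact solution of \eqref{eq:u}, which we do by localizing at the scale $\ell$. Let $j$ be the smallest index with $h_j\le\ell$. Since $h\le\ell\lesssim1$, we have $h\le h_j\approx\ell$. From now on $z$ runs over the nodes of $\cT_j$, with hat functions $\chi_z$ and patches $\omega_z$. On the restriction of $S_h$ to $\omega_z$, define the matrix $\bL_z$, the vector $b_z$ and the number $a_z$ by
\[
 v^t\bL_zv=\ell^2\|\nabla v\|_{\omega_z}^2+|v|_{\bD+\bW,\omega_z}^2,\qquad
 b_z(p)=c_p\chi_z(p),\qquad a_z=\sum_pb_z(p).
\]
Lemma~\ref{lem:Scalar}, applied to $\ell^{-2}\bL_z$, provides $\bR_z$ with $\frac12\bL_z^{-1}\le\bR_z\le\frac32\bL_z^{-1}$. We set
\begin{equation}\label{eq:utilde}
 \tilde g_z=b_z^t\bR_zb_z,\qquad\tilde u=\sum_z\frac{\tilde g_z}{a_z}\chi_z,\qquad\tilde\bU=\diag(c_p\tilde u_p).
\end{equation}
The function $\tilde u$ is positive.

\begin{lem}\label{lem:Local}
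We have $\bA+\tilde\bU\approx\bA+\bD\bL^{-1}\bD$.
\end{lem}
\begin{proof}
Let $v_z=\bL_z^{-1}b_z$ and $g_z=b_z^tv_z=v_z^t\bL_zv_z$. Then $\tilde g_z\approx g_z$ and $g_z\le\sum_pb_z(p)^2/c_p\le a_z$. For $x\in S_h$, let $\bar x_z=b_z^tx/a_z$ and
\[
 X=\sum_zg_z\bar x_z^2,\qquad Y=\sum_z\sum_pb_z(p)(x_p-\bar x_z)^2,\qquad Z=x^t\bD\bL^{-1}\bD x .
\]
The weighted mean $\bar x_z$ minimizes the inner sum in $Y$ among all constants. Since $c_p\approx h^d$, it follows from \eqref{eq:Poincare} that
\begin{equation}\label{eq:Y}
 Y\lesssim\sum_z\|x-x_{\omega_z}\|_{\omega_z}^2\lesssim\ell^2\|\nabla x\|^2\le x^t\bA x .
\end{equation}
Moreover,
\[
 x^t\tilde\bU x=\sum_z\tilde g_z\bar x_z^2+\sum_z\frac{\tilde g_z}{a_z}\sum_pb_z(p)(x_p-\bar x_z)^2,
\]
so that $x^t(\bA+\tilde\bU)x\approx x^t\bA x+X$. In view of \eqref{eq:Y}, it remains to prove $Z\lesssim X+Y$ and $X\lesssim Z+Y$.

For any $v\in S_h$ we have $\sum_zv^t\bL_zv\lesssim v^t\bL v$ by bounded overlap, and $|b_z^tv|^2\le g_z\,v^t\bL_zv$. Using $\sum_zb_z(p)=c_p$ and $\bD\le\bL$, we find
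\[
 v^t\bD x=\sum_z\bar x_z\,b_z^tv+\sum_z\sum_pb_z(p)v_p(x_p-\bar x_z)
 \lesssim\big(X^{\frac12}+Y^{\frac12}\big)(v^t\bL v)^{\frac12}.
\]
The choice $v=\bL^{-1}\bD x$ gives $Z\lesssim X+Y$.

For the other estimate we take $v=\sum_z\bar x_zI_h(\chi_zv_z)$. By \eqref{eq:Product} and $h_j\approx\ell$,
\[
 v^t\bL v\lesssim\sum_z\bar x_z^2\,v_z^t\bL_zv_z=X .
\]
Since $\sum_pb_z(p)v_z(p)^2\le v_z^t\bL_zv_z=g_z$, we obtain
\[
 X=v^t\bD x-\sum_z\bar x_z\sum_pb_z(p)v_z(p)(x_p-\bar x_z)\lesssim X^{\frac12}Z^{\frac12}+X^{\frac12}Y^{\frac12},
\]
and hence $X\lesssim Z+Y$.
\end{proof}

\begin{thm}\label{thm:Optimal}
Let the meshes be as in this section, $0<\tau,\eps\le1$, $\theta\in\{0,1\}$ and $\phi\in S_h$. Let $\bR_1$ and $\bR_2$ be the approximate inverses of
\[
 \ell^2(\bK+\theta\bD)+\tilde\bU\qquad\text{and}\qquad\ell^2\bK+\bD+\bW
\]
obtained from Lemma~$\ref{lem:Scalar}$ after scaling, and let $\tilde\bP^{-1}=\diag(\sigma\bR_1,\sigma^{-1}\bR_2)$. Then the following statements hold with constants independent of $h$, $\tau$, $\eps$ and $\phi$.
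\begin{itemize}
\item[\rm(i)] Every eigenvalue of $\tilde\bP^{-1}\bB$ satisfies $0<C_4\le|\lambda|\le C_3$.
\item[\rm(ii)] The action of $\tilde\bP^{-1}$ can be set up and evaluated in $O(n_h)$ operations.
\item[\rm(iii)] For $0<\delta<1$, the preconditioned MINRES algorithm reduces the $\bP$-norm of the error in a system with matrix $\bB$ by the factor $\delta$ in $O(n_h\log(2/\delta))$ operations.
\end{itemize}
\end{thm}
\begin{proof}
Lemmas~\ref{lem:Landscape} and~\ref{lem:Local} give $\bA+\tilde\bU\approx\bA+\bU$. Together with \eqref{eq:Ktheta} and Lemma~\ref{lem:Scalar}, this shows that $\tilde\bP\approx\bP$. So (i) follows from Theorem~\ref{thm:Main} and \eqref{eq:Transfer}.

The dimensions of the local spaces in \eqref{eq:utilde} add up to $O(n_h)$. Hence (ii) follows from Lemma~\ref{lem:Scalar}.

Let $\kappa=C_3/C_4$. By the standard estimate for MINRES (cf. \cite{ESW}), $2i$ steps reduce the $\tilde\bP^{-1}$-norm of the residual at least by the factor $2((\kappa-1)/(\kappa+1))^i$. By (i) and $\tilde\bP\approx\bP$, this norm is equivalent to the $\bP$-norm of the error. A multiplication by $\bB$ costs $O(n_h)$ operations, and (iii) follows.
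\end{proof}

\section{Two Examples}\label{sec:Examples}
We now show that an SPD preconditioner must depend on the iterate in order to be uniformly robust, and that the diffusion term in \eqref{eq:u} cannot be dropped. For an SPD matrix $\bQ$, let $\kappa(\bQ,\bB)$ be the ratio of the largest to the smallest modulus of the eigenvalues of $\bQ^{-1}\bB$.

We take $\Omega=(0,1)^d$ and $\theta=1$. Given positive integers $j\le k\le j^2$, let
\[
 \eps=\frac1{\pi k},\qquad\tau^{\frac12}=\frac k{\pi j^2},\qquad\zeta=\frac{\tau^{\frac12}}\eps=\frac{k^2}{j^2}\ge1 .
\]
The ratio $\zeta$ can be arbitrarily large, even as $\tau$ and $\eps$ tend to zero. Let $\phi_h^*$ be the interpolant of $\cos(x_1/\eps)$ minus its mean. Then $\phi_h^*\to\cos(x_1/\eps)$ uniformly as $h\to0$. Both $\bA_*=\tau^{\frac12}\bK_1$ and $\bC_*(\phi)=\tau^{\frac12}(\bJ+\eps^2\bK_1)$ are SPD.

\begin{prop}\label{prop:Fixed}
For any family of SPD matrices $\bQ_h$, block diagonal or not,
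\[
 \liminf_{h\to0}\kappa(\bQ_h,\bB(0))\,\kappa(\bQ_h,\bB(\phi_h^*))\ge1+\tfrac34\zeta .
\]
\end{prop}
\begin{proof}
Let $\bX=\bB(0)^{-1}\bB(\phi_h^*)$. Each matrix $\bQ_h^{-1}\bB(\phi)$ is self-adjoint in the $\bQ_h$ inner product. The product of the two ratios is therefore at least $\|\bX\|_{\bQ_h}\|\bX^{-1}\|_{\bQ_h}$. Since $\bX$ fixes every vector $(x,0)$, this is at least the spectral radius of $\bX$.

Let $\bS(\phi)=\bC_*(\phi)+\bM\bA_*^{-1}\bM$. The matrix $\bB(\phi)$ maps $(-\bA_*^{-1}\bM y,y)$ to $(0,-\bS(\phi)y)$. Hence the eigenvalues of $\bS(0)^{-1}\bS(\phi_h^*)$ are eigenvalues of $\bX$, and for any $y\neq0$ the spectral radius is at least
\[
 1+\frac{\tau^{\frac12}\big(3(\phi_h^*)^2y,y\big)}{y^t\bS(0)y}.
\]
Take $y=I_hf$ with $f=\cos(\pi jx_2)$. As $h\to0$, the numerator tends to $\frac34\tau^{\frac12}$ and $y^t\bC_*(0)y$ tends to $\eps/2$. Since $(f,v)=(\pi j)^{-2}a(f,v)$ for all $v\in H^1(\Omega)$, we also have
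\[
 \limsup_{h\to0}y^t\bM\bA_*^{-1}\bM y\le\tau^{-\frac12}\sup_{0\ne v\in H^1(\Omega)}\frac{(f,v)^2}{a(v,v)+(v,1)^2}
 \le\frac{\tau^{-\frac12}}{2(\pi j)^2}=\frac\eps2 .
\]
Thus $\limsup_{h\to0}y^t\bS(0)y\le\eps$, and the assertion follows.
\end{proof}

\begin{prop}\label{prop:Pointwise}
Let $\phi=\phi_h^*$, and let $\bQ_1$ be the first block of \eqref{eq:P} with $u_p$ replaced by $c_p/(c_p+\bW_{pp})$. There is an absolute constant $C_5>0$ such that, for any family of SPD matrices $\bQ_2$,
\[
 \liminf_{h\to0}\kappa\big(\diag(\bQ_1,\bQ_2),\bB(\phi_h^*)\big)\ge C_5\,\zeta^{\frac12}.
\]
\end{prop}
\begin{proof}
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest moduli of the eigenvalues, and write $\bC_*=\bC_*(\phi_h^*)$. The leading blocks of $\bB$ and $\bB^{-1}$ are $\bA_*$ and $(\bA_*+\bM\bC_*^{-1}\bM)^{-1}$. Therefore
\begin{equation}\label{eq:Necessary}
 \bA_*\le\lambda_+\bQ_1,\qquad\lambda_-\bQ_1\le\bA_*+\bM\bC_*^{-1}\bM .
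\end{equation}
Since $\bQ_1\le\tau^{\frac12}\bK+(\tau^{\frac12}+\eps^{-1})\bD$, testing the first inequality with a hat function gives $\liminf_{h\to0}\lambda_+\ge1$.

Let $\gamma_0>0$ be the first Neumann eigenvalue of $-d^2/ds^2+3\cos^2s$ on $(0,\pi)$. By scaling on each of the $k$ slabs of width $\pi\eps$, we have $\eps^2\|\nabla v\|^2+3\|\cos(x_1/\eps)v\|^2\ge\gamma_0\|v\|^2$. For small $h$ this implies $\bC_*\ge\frac12\gamma_0\tau^{\frac12}\bM$, and so
\[
 \one^t(\bA_*+\bM\bC_*^{-1}\bM)\one\le(1+2/\gamma_0)\tau^{-\frac12}.
\]
On the other hand, $\sigma\to\eps$ as $h\to0$, and
\[
 \liminf_{h\to0}\one^t\bQ_1\one\ge\int_\Omega\frac{dx}{\eps+3\tau^{\frac12}\cos^2(x_1/\eps)}
 =\frac1{\eps\sqrt{1+3\zeta}}\ge\frac12\zeta^{\frac12}\tau^{-\frac12}.
\]
The second inequality in \eqref{eq:Necessary} now gives the result with $C_5=1/(2+4/\gamma_0)$.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusions}
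For piecewise linear elements on quasi-uniform meshes and $0<\tau,\eps\le1$, the Jacobian systems of the convex splitting scheme can be preconditioned by two scalar reaction-diffusion matrices, uniformly in $h$, $\tau$, $\eps$ and the Newton iterate. This removes from \eqref{eq:BDS} both the factor $\max(\tau^{\frac12},\eps)$ and the replacement of $\bJ$ by $3\bM$. The preconditioner has to be updated with the iterate, but on uniformly refined meshes the update has linear cost.

These results concern the linear systems and give no bound on the number of Newton steps. We have not optimized the constants in Section~\ref{sec:ML} or tested the method numerically. A computational comparison with the solvers in \cite{BDS,FP,BCGS} would be a natural next step.

\end{document}
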